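# A Dichotomy for Multi-step Fuzzy Inference with Continuous t-Norms and t-Conorms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies the long-run behaviour of multi-step fuzzy inference of the Mamdani-Assilian type for all pairs of a continuous t-norm and a continuous t-conorm. Antecedents may use both the t-norm and the minimum; there is no negation and no defuzzification. Exactly two cases occur. If a change of scale makes the two operations nonexpansive on each interval where neither is idempotent, then cycle lengths are bounded in terms of the number of rules, and every derivation is asymptotically periodic in the Cesàro mean. Otherwise, a single rule base has cycles of every length and reproduces every binary sequence. In the second case, reachability, stability, and the existence of a $k$-cycle are undecidable over a suitable finite set of real membership degrees. For the product with the probabilistic sum, rational degrees suffice. With dual t-conorms, the first case contains the Dombi family and the Schweizer-Sklar family exactly for $\lambda\le-1$; the second contains all Archimedean Frank, Yager, and Aczél-Alsina t-norms.

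## I. Introduction

When the conclusions of a fuzzy rule base are fed back as its next premises, the rule base becomes a dynamical system whose states are tuples of fuzzy sets. Guller [1], [2] has set out to build logical and computational foundations for such multi-step inference. He has singled out three problems (reachability, stability, and the existence of a $k$-cycle) and approached them by hyperresolution in Gödel logic. There, intersection and union are idempotent, so only finitely many fuzzy sets are derivable, and every derivation ends in a cycle. Applications use many other t-norms and t-conorms, and the hyperresolution calculus has recently been carried over to Product logic [3]. This raises a basic question: for which operators does multi-step inference remain essentially periodic?

Periodicity is known for max-min and max-Łukasiewicz matrix iterations [4], [5]. Chaos is known when crisp outputs are fed back through non-monotone membership functions [6], [7], or when negation is present [8]; see also [9] for random networks. Neither mechanism is available in the inference of [1], [2], each step of which preserves inclusion of fuzzy sets. The closest general result is due to Akian, Gaubert, Lemmens, and Nussbaum [10], who bound the periods of monotone subhomogeneous maps. It quickly settles the continuous pairs in which one operation is idempotent. For other pairs, subhomogeneity may fail, or may hold only in coordinates that have yet to be found.

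We answer the question for every continuous t-norm $T$ and t-conorm $S$, allowing both $T$ and the minimum in antecedents.

- If $T$ and $S$ are nonexpansive in suitable scales, in the sense of Section II, then all recurrent states are periodic, with periods bounded in terms of the number of rules. Otherwise, some rule base is chaotic (Theorem 9). For Archimedean pairs, the same holds with $T$ as the only conjunction.
- In the chaotic case, the three problems are undecidable over a suitable finite set of real degrees. For the product and the probabilistic sum, the degrees can be rational (Theorem 11).
- The border runs through the standard families (Section VI). For instance, with dual t-conorms, the product is chaotic, whereas the Hamacher product is not.

The central step is the Scale Lemma, a converse to nonlinear Perron-Frobenius theory. A transitive family of continuous monotone operations either stretches arbitrarily short intervals over a fixed one, or is nonexpansive in a common scale.

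Several ideas are borrowed. The scale is built from covering ratios, as in Haar's construction [11], and the alternative resembles that of Margulis for circle homeomorphisms [12]. Amplification goes back to Moore and Shannon [13], and placing complicated dynamics on an unordered set to Smale [14]. Storing a sequence in a real constant follows [15], and keeping counters near a repelling fixed point follows [16].

Section II introduces the operations and the criterion. Section III translates between rule bases and polynomial maps. Section IV proves the dichotomy, and Section V the undecidability results. Section VI treats examples, and Section VII concludes.

### A. Preliminaries

We write $\|\cdot\|$ for the supremum norm and put $L_n=\mathrm{lcm}(1,\dots,3^n)$. Monotone means nondecreasing in every argument. The *clamp* onto $[u,v]$ is the map $x\mapsto\max(u,\min(x,v))$, applied to tuples coordinatewise.

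Let $F$ be a continuous self-map of a compact metric space. A point $x$ is *recurrent* iff a subsequence of $F(x),F^2(x),\dots$ converges to $x$. We use the following standard facts [17], [18].

- If $x$ is recurrent, every point of its orbit is recurrent for every power of $F$. If moreover $\pi F=F'\pi$ with $\pi$ continuous, then $\pi(x)$ is recurrent for $F'$.
- A recurrent point whose orbit converges to a cycle lies on that cycle.
- Every invariant probability measure is concentrated on the recurrent points. The topological entropy is the supremum of the entropies of these measures.

We also use the Poincaré-Miranda theorem [19]: a continuous map from a compact box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for every $i$, its $i$th component is $\le0$ on the lower $i$th face and $\ge0$ on the upper one.

**Theorem 1** (from Theorem 2.1 of [10]). *Let $F:[0,\infty)^n\to[0,\infty)^n$ be continuous, monotone, and subhomogeneous, that is, $\lambda F(x)\le F(\lambda x)$ for $0<\lambda<1$. Every bounded orbit of $F$ converges to a cycle of length at most $3^n$.*

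## II. Continuous t-norms and t-conorms

Throughout, $T$ is a continuous t-norm and $S$ a continuous t-conorm. We recall their structure from [20].

A point $c$ is *$T$-idempotent* iff $T(c,c)=c$. In that case, $T(x,y)=x$ whenever $x\le c\le y$. The remaining points form disjoint open intervals, the *$T$-components*. Each $T$-component $(a_T,b_T)$ has a continuous, strictly decreasing generator $f:[a_T,b_T]\to[0,\infty]$ such that, on this closed interval,
$$f(b_T)=0,\qquad f(T(x,y))=\min(f(x)+f(y),f(a_T)).$$
Dually, $S(x,y)=y$ whenever $x\le c\le y$ for an $S$-idempotent $c$. Each $S$-component $(a_S,b_S)$ has a continuous, strictly increasing generator $g$ with
$$g(a_S)=0,\qquad g(S(x,y))=\min(g(x)+g(y),g(b_S)).$$
An operation is *Archimedean* iff $(0,1)$ is its component. It is then *strict* if its generator is unbounded, and *nilpotent* otherwise. The *dual* of $T$ is $1-T(1-x,1-y)$.

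An *overlap* is a non-empty intersection of a $T$-component and an $S$-component. A *polynomial* is a function built from variables and constants in $[0,1]$ by $T$, $S$, $\min$, $\max$. It is *min-free* iff $\min$ is not used. A polynomial map is a tuple of polynomials.

A *scale* on $[a,b]\subseteq[0,1]$ is a continuous, strictly increasing map $h:[a,b]\to[-\infty,\infty]$. It defines a distance on $[0,1]$:
$$d_h(x,y)=\begin{cases}0&\text{if }x=y,\\ |h(x)-h(y)|&\text{if }x\ne y\text{ and }x,y\in[a,b],\\ \infty&\text{else.}\end{cases}$$
For tuples, we take the maximum over the coordinates. A map $P$ is *$h$-nonexpansive* iff $d_h(P(x),P(y))\le d_h(x,y)$ for all $x,y$ in its domain. Constants, $\min$, and $\max$ have this property. It is preserved by composition, and also by pointwise limits, since the sets $\{d_h\le\eta\}$ are closed.

We call $(T,S)$ **regular** iff, for every overlap $(a,b)$, there exists a scale $h$ on $[a,b]$ such that $T$ and $S$ are $h$-nonexpansive.

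## III. Translation to polynomial form

Let $\mathbb U$ be a non-empty universum of any cardinality. A fuzzy set is a map $\mathbb U\to[0,1]$, and its *height* is its supremum. An *assignment* $e$ gives a fuzzy set $e(X)$ to each of finitely many variables $X$. A *rule base* is a non-empty finite set of rules
$$r:\quad \mathbf{IF}\ \varphi_r\ \mathbf{THEN}\ X_r\text{ is }A_r,$$
where $\varphi_r$ is built from atoms "$Y$ is $A$" by the strong conjunction $\&$ and the weak conjunction $\wedge$.

Under $e$, such an atom has the degree $\sup_uT(e(Y)(u),A(u))$. Interpreting $\&$ by $T$ and $\wedge$ by $\min$, we obtain the *firing degree* $\alpha_r(e)$ of $r$. For a base of $n$ rules and $x\in[0,1]^n$, define an assignment $E(x)$ by
$$E(x)(X)(u)=\mathop{S}_{r:\,X_r=X}T(x_r,A_r(u)),$$
an empty aggregation being $0$. A *derivation* is a sequence $e_0,e_1,\dots$ with $e_{t+1}=E(\alpha(e_t))$. For $T=\min$ and $S=\max$, this is the inference of [1], [2].

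Given a rule base and $e_0$, the *reachability* problem asks whether $e_t(X)=A$ for some $t$, with $X$ and $A$ prescribed. The *$k$-cycle* problem asks whether $e_{t+k}=e_t$ for some $t$. *Stability* is the case $k=1$.

The maps $\alpha$ and $E$ are uniformly continuous for the supremum norm. We call $F=\alpha\circ E:[0,1]^n\to[0,1]^n$ the *firing map*. It satisfies
$$\alpha(e_t)=F^t(\alpha(e_0)),\qquad e_{t+1}=E(F^t(\alpha(e_0))).\tag{1}$$

**Lemma 2** (Approximation Lemma). *The firing map is a uniform limit of polynomial maps.*

*Proof.* Under $E(x)$, an atom has the degree $\sup_uP(x,c(u))$, where $P$ is a polynomial and $c(u)$ lists the values at $u$ of the fuzzy sets in the rule base. The set of all $c(u)$ is totally bounded, and $P$ is uniformly continuous. Hence maxima over finitely many $u$ approximate the supremum uniformly in $x$. The two conjunctions are uniformly continuous as well. ∎

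**Lemma 3** (Implementation Lemma). *From a polynomial map $G:[0,1]^m\to[0,1]^m$, one can construct $D\ge1$ and a rule base over a two-element universum, with crisp fuzzy sets and distinguished variables $X_1,\dots,X_m$, having the following property. Every sequence $(z_t)_{t\ge-D}$ with $z_{t+D}=G(z_t)$ yields a derivation such that*

1. *$e_t(X_i)$ is the constant fuzzy set with the value $(z_t)_i$;*
2. *$e_t$ is a fixed function of $z_{t-D},\dots,z_{t-1}$, and its degrees are values of subterms of $G$ at these points.*

*If $G$ is min-free, the rule base does not use $\wedge$.*

*Proof.* Inserting copy gates, write $G$ as a circuit with layers $1,\dots,D$. Each gate reads constants or the preceding layer, and layer $D$ consists of $m$ copy gates. Take a variable for every gate. The variables $X_i$ of layer $D$ also serve as the inputs of layer $1$.

A variable $Y$ represents its height, which is the degree of the atom $[Y]$, short for "$Y$ is $\mathbb U$". A gate $Z$ is implemented as follows.

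- For copying, $T$, or $\min$, use one rule with the antecedent $[Y]$, $[Y]\,\&\,[Y']$, or $[Y]\wedge[Y']$, and the consequent "$Z$ is $\mathbb U$".
- For $S$, use two rules with this consequent and the antecedents $[Y]$ and $[Y']$.
- For $\max$, use the same two antecedents, with the two singletons of $\mathbb U$ as the respective consequent sets.

Each constant is held by a variable that copies itself. Let $e_t$ give each gate of layer $j$ the fuzzy set which it computes on the circuit input $z_{t-j}$. Layer $D$ then holds $G(z_{t-D})=z_t$, so one inference step turns $e_t$ into $e_{t+1}$. ∎

## IV. Regular and chaotic inference

### A. Scales and amplification

A *clone* on $[a,b]$ is a set $\mathcal P$ of continuous monotone functions $[a,b]^m\to[a,b]$, $m\ge1$, which contains the projections and constants and is closed under composition. It is *transitive* iff, for all $x,y\in(a,b)$, some unary $p\in\mathcal P$ satisfies $p(x)=y$ and is strictly increasing near $x$.

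A *segment* is a closed interval of positive length inside $(a,b)$. For segments, write $I\to I'$ iff $p(I)\supseteq I'$ for some unary $p\in\mathcal P$. This relation is transitive. In a transitive clone,
$$\text{for every }I\text{ and }y\in(a,b),\text{ we have }I\to I'\text{ for some }I'\text{ with }y\text{ in its interior.}\tag{2}$$
We say that $\mathcal P$ *amplifies* iff there is a segment $V$ such that $I\to V$ for every segment $I$. By (2), in a transitive clone such a $V$ can be placed around any point of $(a,b)$.

**Lemma 4** (Scale Lemma). *If a transitive clone $\mathcal P$ on $[a,b]$ does not amplify, there exists a scale $h$ on $[a,b]$ such that all members of $\mathcal P$ are $h$-nonexpansive.*

*Proof.* Fix $z\in(a,b)$. For small $r>0$, put $I_r=[z,z+r]$, and let $\ell(r)$ be the supremum of the lengths of $p(I_r)$ over unary $p\in\mathcal P$.

We claim that $\ell(r)\to0$ as $r\to0$. Otherwise, there are $r_k\to0$ and images $p_k(I_{r_k})$ whose lengths are bounded away from zero. Along a subsequence, they contain a common segment $V$. By (2), every segment $I$ satisfies $I\to I_{r_k}$ for large $k$. Hence $I\to V$, and $\mathcal P$ amplifies.

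Fix $r$. For $x,y\in[a,b]$, write $x\lhd y$ iff some unary $p\in\mathcal P$ satisfies $p(z)\le x$ and $y\le p(z+r)$. This relation has four properties.

- It is reflexive, because $\mathcal P$ contains the constants.
- It is preserved when $x$ is increased or $y$ decreased.
- It implies $y-x\le\ell(r)$.
- If $x_i\lhd y_i$ for all $i$, then $P(x)\lhd P(y)$ for $P\in\mathcal P$: compose $P$ with the witnesses.

For a segment $I=[x,y]$, let $N_r(I)$ be the least $k$ admitting a chain $x=x_0\lhd\dots\lhd x_k=y$, or $\infty$ if there is none. Padding chains to a common length and applying $P$, we get, for segments $I,I^1,\dots,I^m$,
$$I\subseteq P(I^1\times\dots\times I^m)\ \Longrightarrow\ N_r(I)\le\max_iN_r(I^i).\tag{3}$$
For $x<y<w$ in $(a,b)$, we have
$$N_r[x,w]\le N_r[x,y]+N_r[y,w]\le N_r[x,w]+1.\tag{4}$$
The first inequality follows by concatenation. For the second, take a chain from $x$ to $w$ and the least $j$ with $x_j\ge y$. Then $x_{j-1}\lhd y\lhd x_j$.

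By (2) and compactness, any segment $I'$ splits into finitely many segments $I''$ with $I\to I''$. Their number $c(I,I')$ does not depend on $r$. By (3) and (4),
$$N_r(I')\le c(I,I')\,N_r(I).\tag{5}$$
Since $N_r(I_r)=1$, all these numbers are finite. Moreover, $N_r[x,y]\ge(y-x)/\ell(r)\to\infty$ as $r\to0$.

Fix a segment $I^*$ and a non-principal ultrafilter on a sequence of radii tending to $0$. Along this ultrafilter, put
$$\mu(I)=\lim N_r(I)/N_r(I^*).$$
By (5), $0<\mu(I)<\infty$. By (4), $\mu$ is additive on adjacent segments. Hence $\mu[x,y]=h(y)-h(x)$ for a strictly increasing $h:(a,b)\to\mathbb R$. Also, (3) holds for $\mu$.

If $h$ had a jump of size $\delta>0$, then (2) and (3) would give $\mu(I)\ge\delta$ for every segment. This contradicts finiteness and additivity. So $h$ is continuous, and extends by limits to a scale on $[a,b]$.

Finally, let $P\in\mathcal P$ and $P(x)<P(y)$. Take a segment $I\subset(P(x),P(y))$. Freeze at $x_i$ those arguments for which $y_i\le x_i$. For the others, choose segments $I^i\subset(x_i,y_i)$ so large that the image of their product contains $I$; this is possible by continuity. Then $\mu(I)\le\max_i\mu(I^i)\le d_h(x,y)$. Letting $I$ exhaust $(P(x),P(y))$ completes the proof. ∎

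For an overlap $J=(a,b)$, let $\pi$ be the clamp onto $[a,b]$. The functions $\pi\circ P$, with $P$ a polynomial and arguments restricted to $[a,b]$, form a clone $\mathcal P_J$. It is transitive: to send $x$ to $y<x$, use $T(\cdot,c)$ with $f(c)=f(y)-f(x)$; for $y>x$, use $S(\cdot,c)$ with $g(c)=g(y)-g(x)$.

**Lemma 5** (Overlap Lemma).

1. *If $(T,S)$ is regular, every overlap $(a,b)=(a_T,b_T)\cap(a_S,b_S)$ satisfies $a=a_T$ and $b=b_S$. Moreover, $f(a)=\infty$ if $a=a_S$, and $g(b)=\infty$ if $b=b_T$.*
2. *If $(T,S)$ is not regular, then $\mathcal P_J$ amplifies for some overlap $J$. If both operations are also Archimedean, the clone of min-free polynomials on $[0,1]$ amplifies.*

*Proof.* Suppose that all members of $\mathcal P_J$ are $h$-nonexpansive for some scale $h$ on $[a,b]$. This holds, in particular, for a regular pair.

Assume $a=a_S$ and $f(a)<\infty$. Choose $c$ with $0<f(c)<f(a)-f(b)$, and $x^*\in J$ with $f(x^*)=f(a)-f(c)$. Then $T(x^*,c)=a$, while $T(x,c)\in J$ for $x^*<x<b$. By nonexpansiveness, $h(a)$ is finite. However, $x\mapsto\pi S(x,x)$ fixes $a$ and strictly increases every $x\in J$. It therefore increases $d_h(a,x)$, a contradiction.

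So $a=a_S$ implies $f(a)=\infty$, which forces $a=a_T$. Since $a=\max(a_T,a_S)$, we have $a=a_T$ in all cases. The claims on $b$ are dual. This proves (1).

Under the same supposition, $T$ is $h$-nonexpansive on all of $[0,1]^2$. Take $(x,y)$ and $(x',y')$ at a finite positive distance. By commutativity, we may assume $x,x'\in[a,b]$, and either $y,y'\in[a,b]$ or $y=y'$. If $y=y'<a$, both values of $T$ equal $y$. Otherwise, both lie in $[a,b]$, as $a$ is $T$-idempotent, and so they are values of one member of $\mathcal P_J$. The argument for $S$ is dual.

By Lemma 4, the pair is therefore regular if no $\mathcal P_J$ amplifies. In the Archimedean case, apply Lemma 4 directly to the min-free polynomials, which form a transitive clone containing $T$ and $S$. ∎

### B. The dichotomy

We need three more lemmata. The first two concern regular pairs.

**Lemma 6** (Recurrence Lemma). *Let $h$ be a scale on $[a,b]$, and let $F:[0,1]^n\to[0,1]^n$ be continuous, monotone, and $h$-nonexpansive. Let $x$ be recurrent, and suppose that along its orbit each coordinate either is constant or stays in $[a,b]$. Then $x$ is periodic, with a period dividing $L_n^2$.*

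*Proof.* Put $L=L_n$. Call a class of points at finite mutual distance a *part*. The map $F$ sends each part into a part. Since $[a,b]$ has at most three classes, the orbit meets at most $3^n$ parts. So some point $y$ of the orbit lies in a part $\Pi$ which is invariant under $G=F^L$.

Drop the coordinates that are constant on $\Pi$. Then $h$ identifies $\Pi$ with a product of closed intervals in $\mathbb R^m$, where we may assume $1\le m\le n$. In these coordinates, $G$ is monotone and nonexpansive for $\|\cdot\|$, and $y$ is recurrent.

We show, by a standard argument, that the orbit of $y$ is bounded. Put $\delta_k=\|G^ky-y\|$. The quantity $\|G^{j+k}y-G^jy\|$ is nonincreasing in $j$ and, by recurrence, has the limit point $\delta_k$. So it equals $\delta_k$ for all $j$.

The set $R=\{k\ge1\mid\delta_k\le1\}$ is infinite. By total boundedness, there is $N$ such that every $k\in R$ has some $j\in R$ with $j\le N$ and $\|G^ky-G^jy\|\le1$. If $k>N$, this gives $k-j\in R$. Descending from arbitrarily large elements, we see that every $t\ge0$ is within $N$ of $R$. Hence $\delta_t\le1+N\delta_1$.

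Let $\kappa$ be the coordinatewise clamp onto a compact box in $\Pi$ containing the orbit. With $\log0=-\infty$, the map $\exp\circ\,G\circ\kappa\circ\log$ is continuous and monotone on $[0,\infty)^m$. It is subhomogeneous because $G\circ\kappa$ is nonexpansive. By Theorem 1, the orbit of $y$ converges to a cycle whose length divides $L$. Recurrence gives $G^Ly=y$, and then $F^{L^2}x=x$. ∎

**Lemma 7** (Decomposition Lemma). *Let $(T,S)$ be regular, and let $F:[0,1]^n\to[0,1]^n$ be a uniform limit of polynomial maps. Every recurrent point $x$ of $F$ is periodic, with a period dividing $L_n^3$.*

*Proof.* Put $L=L_n$. A *window* is an interval $W=[u,v]$ with $u$ being $S$-idempotent and $v$ being $T$-idempotent. Let $\pi$ be the clamp onto $W$. For $s,s'\in[0,1]$,
$$\min(T(s,s'),v)=T(\min(s,v),\min(s',v)),$$
and $T(s,s')\le u$ whenever $s\le u$. Hence $\pi T(s,s')=\pi T(\pi s,\pi s')$. The same identity holds for $S$ by duality, and clearly for $\min$ and $\max$.

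So $\pi\circ P$, for a polynomial $P$, is computed by the expression $P$ with its arguments, constants, and operations all clamped. Passing to the limit, $F_W=\pi F$ satisfies $F_W\pi=\pi F$. Thus $\pi x$ is recurrent for $F_W$. We show that its period divides $L^3$ for two kinds of windows.

*Plain windows.* These are of three types:

- $[u,b_T]$ with $a_T<u\le b_T$, consisting of $S$-idempotents;
- $[a_S,v]$ with $a_S\le v<b_S$, consisting of $T$-idempotents;
- $[u,v]$, consisting of points idempotent for both operations.

The respective coordinate $f$, $g$, or $s\mapsto s-u$ identifies $W$ with a bounded interval $[0,M]$. Each clamped operation becomes $\min$, $\max$, or $\min(s+s',M)$. These operations and the constants are monotone and subhomogeneous, and both properties pass to compositions and limits. Extend $F_W$ to $[0,\infty)^n$ by first clamping onto $[0,M]$. By Theorem 1, the period of $\pi x$ divides $L$.

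*Blocks.* For an overlap $(a,b)$, Lemma 5 gives
$$a_S\le a_T=a<b=b_S\le b_T.$$
Its *block* is the window $W=[a_S,b_T]$. Every point of $[a_S,a]$ is $T$-idempotent. Otherwise, another $T$-component would meet $(a_S,b_S)$ in an overlap ending before $b_S$, contrary to Lemma 5. So $[a_S,a]$ is a plain window, and dually so is $[b,b_T]$.

Along the orbit of $\pi x$ under $F_W^L$, the clamps onto these two windows are therefore constant. Hence each coordinate is constant or stays in $[a,b]$. For the scale $h$ of the overlap, $F_W$ is $h$-nonexpansive, being a limit of polynomial maps. By Lemma 6 for $F_W^L$, the period of $\pi x$ divides $L^3$.

It remains to see that the clamps onto plain windows and blocks separate any two points $s<s'$. If $(s,s')$ meets no component, it contains a nondegenerate plain window of the third type. Suppose that it meets a $T$-component. If this component takes part in an overlap, it lies in a block. If not, it is covered by the interiors of plain windows of the first type. The case of an $S$-component is dual. So $(s,s')$ always meets the interior of a plain window or a block, whose clamp separates $s$ from $s'$. We conclude that $F^{L^3}x=x$. ∎

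**Lemma 8** (Horseshoe Lemma). *Let $(T,S)$ not be regular. There exist rationals $0<c_0<c_1<c_2<c_3<1$ and a binary polynomial $Q$ such that*
$$Q(c_0,c_3)\le c_0,\quad Q(c_1,c_2)\ge c_3,\quad Q(c_2,c_1)\le c_0,\quad Q(c_3,c_0)\ge c_3.\tag{6}$$
*If $T$ and $S$ are Archimedean, $Q$ can be taken min-free.*

*Proof.* Let $\mathcal P_J$ amplify, with a segment $V$. Choose the $c_i$ in the interior of $V$. For all $u<v$ in $J$, there is a unary polynomial $\theta_{u,v}$ with
$$\theta_{u,v}(u)<c_0,\qquad\theta_{u,v}(v)>c_3.\tag{7}$$
By continuity, its constants can be taken rational. Write $\theta_i=\theta_{c_i,c_{i+1}}$ for $i=0,1,2$. Then (6) holds for
$$Q(x,y)=\max\big(\theta_2(x),\min(\theta_0(x),\theta_1(y))\big).\tag{8}$$

In the Archimedean case, Lemma 5 lets us take all $\theta_{u,v}$ min-free. Place the $c_i$ so near $1$ that $3f(c_0)<f(0)$, and take $c_2$ so near $c_3$ that
$$2(f(c_2)-f(c_3))<f(c_0)-f(c_1).$$
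The polynomial $R(x,y)=T(x,T(y,y))$ satisfies $f(R(x,y))=f(x)+2f(y)$ on $[c_0,c_3]^2$. Hence
$$0<u:=\max(R(c_0,c_3),R(c_2,c_1))<v:=R(c_1,c_2)<1,$$
and (6) holds for $Q(x,y)=\max\big(\theta_2(x),\theta_{u,v}(R(x,y))\big)$. ∎

**Theorem 9** (Dichotomy). *Let $T$ be a continuous t-norm and $S$ a continuous t-conorm.*

1. *Let $(T,S)$ be regular. Consider any base of $n$ rules over any universum, and put $M=L_n^3$. If $e_0$ is a uniform limit of a subsequence of $e_1,e_2,\dots$, then $e_M=e_0$. In particular, the length of every cycle divides $M$. The firing map has zero topological entropy, and, uniformly over all derivations,*
$$\lim_{N\to\infty}\frac1N\sum_{t<N}\|e_{t+M}-e_t\|=0.\tag{9}$$
2. *Let $(T,S)$ not be regular. There exist a rule base over a two-element universum, a variable $X$, and numbers $c_1<c_2$ such that every $w\in\{0,1\}^{\mathbb N}$ has a derivation with*
$$\mathit{height}(e_t(X))\le c_1\ \text{ if }w_t=0,\qquad \mathit{height}(e_t(X))\ge c_2\ \text{ if }w_t=1.$$
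*This rule base has a cycle of every length $k\ge1$, and its firing map has positive topological entropy. If $T$ and $S$ are Archimedean, the weak conjunction is not needed.*
3. *$(T,S)$ is not regular if and only if $p(x)<x<y<p(y)$ for some unary polynomial $p$ and some $x,y$ in one overlap.*

*Proof.* (1) By Lemmata 2 and 7, every recurrent point of the firing map $F$ is fixed by $F^M$. If $e_0$ is as stated, then $\alpha(e_0)$ is recurrent. By (1), $e_1,e_2,\dots$ is $M$-periodic, and $e_0$ is one of its finitely many members.

Every invariant probability measure is concentrated on the fixed points of $F^M$, so it has zero entropy. Hence the topological entropy is zero.

The continuous function $\psi(x)=\|E(F^Mx)-E(x)\|$ vanishes on these fixed points. Suppose that (9) does not hold uniformly. Then there are orbit pieces of lengths tending to infinity on which the averages of $\psi$ stay above a positive constant. A weak limit of the uniform measures on these pieces is invariant and gives $\psi$ a positive integral, a contradiction.

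(2) Take $Q$ from Lemma 8, and put
$$G(x,y)=(Q(x,y),Q(y,x)),$$
$$B_0=[c_0,c_1]\times[c_2,c_3],\qquad B_1=[c_2,c_3]\times[c_0,c_1].$$
By (6) and monotonicity, on either box the $i$th component of $G$ is $\le c_0$ on the lower $i$th face and $\ge c_3$ on the upper one. Apply Lemma 3 to $G$, and put $X=X_1$.

Let $w$ be $k$-periodic. With indices modulo $k$, consider the map
$$(z_t)_t\longmapsto(G(z_t)-z_{t+D})_t$$
on $\prod_tB_{w_t}$. Since $z_{t+D}\in[c_0,c_3]^2$, the Poincaré-Miranda theorem gives a zero. This is a $k$-periodic solution of $z_{t+D}=G(z_t)$ with $z_t\in B_{w_t}$, and it yields a $k$-periodic derivation as required. For the periodic word with the block $10^{k-1}$, the cycle has length exactly $k$.

An arbitrary $w$ is a pointwise limit of periodic words. By compactness, a subsequence of their solutions converges pointwise to a solution for $w$.

The function $x\mapsto\mathit{height}(E(x)(X))$ is uniformly continuous. So, for some fixed $\varepsilon>0$ and every $N$, the firing map has $2^N$ orbit pieces of length $N$ which are pairwise $\varepsilon$-separated. Its entropy is positive.

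(3) Such a $p$ increases $d_h(x,y)$ for every scale $h$ on the closure of the overlap, so the pair is not regular. Conversely, take $p=\theta_{c_0,c_3}$ from (7). ∎

The argument also covers other connectives, such as means, OWA operators, or hedges added to an Archimedean pair.

**Corollary 10.** *Let $\mathcal P$ be a transitive clone on $[0,1]$ containing $\min$ and $\max$. Exactly one of the following holds.*

1. *All members of $\mathcal P$ are nonexpansive in a common scale. Every recurrent point of a self-map of $[0,1]^n$ with components in $\mathcal P$ has a period dividing $L_n^2$.*
2. *Some self-map of $[0,1]^2$ with components in $\mathcal P$ has cycles of every length and positive topological entropy.*

*Proof.* If $\mathcal P$ does not amplify, use Lemmata 4 and 6. If it does, use (8) and the proof of Theorem 9(2) with $D=1$. ∎

## V. Reachability, stability, and $k$-cycles

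In this section, the universum has two elements, and rules may use both conjunctions.

**Theorem 11** (Undecidability). *Let $(T,S)$ not be regular. There exists a finite set $C\subset[0,1]$ such that reachability, stability, and the $k$-cycle problem for each $k\ge1$ are undecidable for instances with all membership degrees in $C$. If $T$ and $S$ are computable, $C$ can consist of computable reals. For $T(x,y)=xy$ and $S(x,y)=x+y-xy$, it can consist of rationals.*

*Proof.* Fix an undecidable, recursively enumerable set $K$ of positive integers. A *source* consists of rationals $c_0<c_3$, a polynomial self-map $G$ of $[0,1]^m$ with values in $[c_0,c_3]^m$, a point $z\in[c_0,c_3]^m$, and a binary sequence $w$ such that

- the first two coordinates $(p_0,q_0)$ of $G^tz$ equal $(c_3,c_0)$ if $w_t=1$, and $(c_0,c_3)$ if $w_t=0$;
- for $j\ge1$, the word $01^j0$ occurs in $w$ if and only if $j\in K$.

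Since $K$ is infinite, $w$ is not eventually periodic.

*A source suffices.* Given $j$, add coordinates $p_i,q_i$ for $1\le i\le j+1$, and a flag $H$. All start at $c_0$ and have the updates
$$p_i'=p_{i-1},\qquad q_i'=q_{i-1},\qquad H'=\min(q_0,p_1,\dots,p_j,q_{j+1}).$$
Then replace every update, old or new, by its maximum with $H$. Denote the resulting map and initial point by $\tilde G$ and $\tilde z$.

While $H=c_0$, the source runs unchanged. If $j\notin K$, this lasts forever, and the orbit is not eventually periodic. If $j\in K$, then $H$ becomes $c_3$, and from the next step all coordinates equal $c_3$.

Apply Lemma 3 to $\tilde G$, with $z_t=\tilde G^{\lfloor t/D\rfloor+1}\tilde z$. Each of the following is equivalent to $j\in K$: the variable of $H$ reaches the constant fuzzy set $c_3$; the derivation stabilises; it has a $k$-cycle. The degrees in the instance are $0,1,c_0,c_3$, and the values of subterms of $G$ at $z$. They form a finite set $C$ independent of $j$.

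*A source for any non-regular pair.* Clamp $\theta_0,\theta_1,\theta_2$ in (8) onto $[c_0,c_3]$. On $B_0\cup B_1$, the map $(Q(x,y),Q(y,x))$ then acts on each coordinate separately: by $\theta_0$ on $I^0=[c_0,c_1]$, and by $\theta_2$ on $I^1=[c_2,c_3]$. Both branches are continuous, monotone, and onto $[c_0,c_3]$. So, for any binary sequence $v$, the points whose $t$th iterate lies in $I^{v_t}$ for all $t$ form a non-empty compact interval.

Let $j_1,j_2,\dots$ be a computable enumeration of $K$, and $v=1^{j_1}01^{j_2}0\cdots$. Start $x$ in the interval of $v$, and $y$ in that of the complementary sequence. Add the coordinates $p_0'=\theta_1(x)$ and $q_0'=\theta_1(y)$, starting at $(c_0,c_3)$. This is a source with $w=0v$.

If $T$ and $S$ are computable, the two intervals are effectively closed. Each either contains a rational or is a singleton, and an effectively closed singleton in $[0,1]$ is computable. Hence $C$ can consist of computable reals.

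*A rational source for the product.* Put $c_0=1/4$ and $c_3=3/4$. We may use the negation $1-x$. Indeed, it can be eliminated by adding a complementary coordinate for each coordinate and applying the De Morgan laws.

With $1/4$ as false and $3/4$ as true, $\min$, $\max$, and negation compute all Boolean functions. If exactly one of the bits $\beta_i$ is true, then $\max_i\min(\beta_i,x_i)$ returns the corresponding $x_i$, provided that it lies in $[1/4,3/4]$. So a finite control can choose the updates of real registers exactly.

Put $\varepsilon=1/24$ and
$$\xi_n=\tfrac12+\varepsilon\left(\tfrac34\right)^n,\qquad \gamma(x)=S\left(\tfrac18,\tfrac67x\right)=\tfrac18+\tfrac34x,\qquad \rho(x)=\tfrac89S(x,x)^2.$$
Then $\gamma(\xi_n)=\xi_{n+1}$. For $0\le y\le1/2$,
$$\rho\left(\tfrac12+y\right)-\tfrac12=\tfrac43y(1-y)+\tfrac89y^2(1-y)^2,$$
which lies between $\frac43y(1-y)$ and $\frac43y$. Hence $y_i=\rho^i(\xi_n)-\frac12$ satisfies $0\le y_i\le\varepsilon(3/4)^{n-i}$ for $i\le n$. It follows that
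$$y_i\le\tfrac34\varepsilon\quad(i<n),\qquad y_n\ge\varepsilon\prod_{i<n}(1-y_i)\ge\varepsilon(1-3\varepsilon)=\tfrac78\varepsilon.$$

Put $u=\frac12+\frac34\varepsilon$ and $v=\frac12+\frac78\varepsilon$. For large $s$ and $l=\lceil2v^{-s}\rceil$, the polynomial $1-(1-x^s)^l$ is at most $lu^s<1/4$ at $u$, and at least $1-e^{-2}>3/4$ at $v$. Its clamp onto $[1/4,3/4]$ is an exact Boolean test. On $\rho^i(\xi_n)$ with $i\le n$, it is true precisely when $i=n$.

Represent a counter value $n$ by $\xi_n$. The map $\gamma$ increments it, and the test detects zero. To decrement a positive counter, apply $\rho$ until the test becomes true, which takes exactly $n$ steps. In all these steps except the first, apply $\gamma$ to an auxiliary register started at $\xi_0$. It ends at $\xi_{n-1}$ and is copied back.

Thus every counter machine can be simulated. Take one that enumerates $K$ [21]. For each enumerated $j$, run down a copy of $\xi_j$ and keep an output bit true during exactly these $j$ steps. Keep it false at all other times, including the start and at least one step after each run. Clamping all updates onto $[1/4,3/4]$ does not affect this orbit. The output bit and its complement give a source with rational constants and a rational initial point. ∎

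In the general construction, the initial degrees encode an enumeration of $K$. Irrational degrees cannot always be avoided. For the Łukasiewicz t-norm and its dual, rational instances generate only finitely many assignments.

For the product, the rational instances of each problem with a positive answer are recursively enumerable, by simulation. By Theorem 11, no sound effective calculus can certify all the negative ones.

## VI. Examples

A pair without overlaps is regular. This includes all pairs with $T=\min$ or $S=\max$. For Archimedean pairs, we have the following tests. Write $\tau(x)=T(x,x)$ and $\sigma(x)=S(x,x)$.

**Corollary 12.** *Let $T$ and $S$ be Archimedean, with generators $f$ and $g$.*

1. *If one of them is nilpotent, the pair is not regular.*
2. *If both are strict and $\log g=\Phi(-\log f)$ with $\Phi$ convex, the pair is regular.*
3. *If $T$ is strict, $S$ is its dual, and $\sigma(\tau(x))<x$ for some $x\in(0,1/2)$, the pair is not regular.*

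*Proof.* (1) This follows from Lemma 5(1).

(2) Use the scale $h=-\log f$. An argument equal to $0$ or $1$ reduces either operation to a constant or the identity, so consider finite coordinates $u,u'$. There, $T$ becomes $-\log(e^{-u}+e^{-u'})$, which is nonexpansive. The value $v$ of $S$ satisfies $e^{\Phi(v)}=e^{\Phi(u)}+e^{\Phi(u')}$, so $v\ge u,u'$. For $\eta>0$, convexity gives
$$e^{\Phi(u+\eta)}+e^{\Phi(u'+\eta)}\le e^{\Phi(v+\eta)-\Phi(v)}\big(e^{\Phi(u)}+e^{\Phi(u')}\big)=e^{\Phi(v+\eta)}.$$
Together with monotonicity, this shows that $S$ is nonexpansive.

(3) By duality, $\tau(\sigma(1-x))>1-x$. Put $y=\sigma(1-x)\in(x,1)$. As $\sigma$ is strictly increasing, $\sigma(\tau(y))>y$. Apply Theorem 9(3) to $\sigma\circ\tau$. ∎

These tests decide the standard Archimedean families [20], each taken with its dual t-conorm.

| Family | Generator $f(x)$ | Regular |
|---|---|---|
| Product | $-\log x$ | no |
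| Dombi, $\lambda>0$ | $((1-x)/x)^\lambda$ | always |
| Schweizer-Sklar, $\lambda\ne0$ | $(1-x^\lambda)/\lambda$ | iff $\lambda\le-1$ |
| Hamacher product | $(1-x)/x$ | yes |
| Hamacher, $\lambda>0$ | $\log(\lambda/x+1-\lambda)$ | never |
| Frank, $0<\lambda\ne1$ | $\log((\lambda-1)/(\lambda^x-1))$ | never |
| Aczél-Alsina, $\lambda>0$ | $(-\log x)^\lambda$ | never |
| Łukasiewicz, Yager, Sugeno-Weber | bounded | never |

For the Dombi family and the Hamacher product, $g=1/f$, so $\Phi$ is the identity. In the coordinate $g$, the two operations are the parallel and series connections of resistors.

For the Schweizer-Sklar family with $\lambda\le-1$, differentiation gives
$$\Phi'(-\log f(x))=\frac{\chi(x)}{\chi(1-x)},\qquad\chi(x)=\frac{1-x^{|\lambda|}}{1-x}.$$
The function $\chi$ is a secant slope of a convex function, hence nondecreasing. So $\Phi$ is convex. For $-1<\lambda<0$, we have $\tau(x)\sim2^{1/\lambda}x$ and $\sigma(x)\sim2x$ as $x\to0$. Since $2^{1+1/\lambda}<1$, test (3) applies. For $\lambda>0$, the t-norm is nilpotent.

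In the remaining strict cases, $\tau(x)=o(x)$ and $\sigma(x)=O(x)$, so test (3) applies again. The last row follows from test (1).

We finally show that (9) cannot be replaced by convergence to a cycle. Let $\varphi_1,\varphi_2$ be concave, strictly increasing functions on $[0,\infty)$, equal to the identity on $[0,2]$, whose difference is unbounded in both directions. Piecewise linear examples arise by alternately lowering one slope below the other for a long enough time. Put
$$\Phi(u)=-\varphi_1(-u)\quad(u\le0),\qquad\Phi(u)=\varphi_2^{-1}(u)\quad(u\ge0).$$
Take a scale $h$ from $[0,1]$ onto $[-\infty,\infty]$, and put $f=e^{-h}$, $g=e^{\Phi\circ h}$. As $\Phi$ is convex, the generated pair is regular.

Let $\pi$ be the clamp onto $\{|h|\le1\}$. Start at $x_1=y_1=z_1=c=h^{-1}(0)$, and iterate
$$x_{t+1}=T(x_t,c),\qquad y_{t+1}=S(y_t,c),\qquad z_{t+1}=\pi T(S(z_t,x_t),y_t).$$
Then $g(x_t)=\delta_1$ and $f(y_t)=\delta_2$, where $\delta_i=e^{-\varphi_i(\log t)}$ tends to $0$ and is at least $1/t$. Before clamping, $R=g(z_t)\in[e^{-1},e]$ changes by
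$$\delta_1-R^2\delta_2+o(\delta_1+\delta_2).$$
For large $t$, this change is at least $1/(20t)$ when $\delta_1\ge20\delta_2$, and at most $-1/(20t)$ when $\delta_2\ge20\delta_1$. Since $\varphi_1-\varphi_2$ is Lipschitz and unbounded in both directions, each situation persists over arbitrarily long intervals of $\log t$. So $z_t$ visits both ends of its range infinitely often, with steps tending to zero. By Lemma 3, we obtain a derivation that converges to no cycle.

## VII. Conclusions

For continuous t-norms and t-conorms, the existence of nonexpansive scales decides whether multi-step inference with both conjunctions has bounded cycle lengths or admits chaos. Gödel logic lies on the regular side, together with some operators that have no idempotents other than $0$ and $1$. The product with the probabilistic sum lies on the chaotic side, where the three problems of [1], [2] are undecidable even for rational degrees.

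Two questions remain open. We do not know whether regularity forces $\|e_{t+M}-e_t\|\to0$ without averaging. Nor do we claim that regularity makes the three problems decidable; the Hamacher product with its dual and rational degrees is a natural case to examine first.
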